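\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newtheorem{prob}{Problem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Sparsest Graphs for Cluster Assignment: A Factor $3/2$ for All Orbit Sizes and the Exact Minimum at Almost Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least number of edges in a weakly connected directed graph whose automorphism group has orbits of prescribed sizes $r=(r_1,\ldots,r_k)$. Sharf and Zelazo bounded this number from below by a spanning tree problem and from above by a path problem, and the ratio of their bounds is unbounded. We give a stronger lower bound $\lambda(r)$ and construct, for every $r$, a graph with at most $\frac32\lambda(r)$ edges. The constant is sharp for this bound. We then fix the proportions of the clusters and close the gap: for all $g$ outside a set of density zero, the minimum for the sizes $gr_1,\ldots,gr_k$ is exactly $g\mu(r)$. Both $\lambda$ and $\mu$ are explicit minima over decorated trees on $k$ vertices. The lower bound in the exact formula uses the classification of finite simple groups. When the $r_i$ have no common factor, we also show that $\lambda(gr)$ is attained for infinitely many $g$.
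\end{abstract}

\section{Introduction}

In many multi-agent systems (MAS), the agents are expected to split into groups and agree only within each group. Such clustering can be induced by antagonistic couplings \cite{Altafini}, by pinning \cite{Qin}, or by giving different inputs to different groups \cite{Han}. When all agents and all controllers are identical, the clusters have to come from the interaction graph.

Symmetry is one mechanism for this. Sharf and Zelazo \cite{SZ19} showed that, under passivity assumptions, agents in the same orbit of the automorphism group reach the same steady-state output. Klickstein and Sorrentino \cite{KS} generated symmetric graphs from a given quotient graph. The question of how few edges can produce prescribed orbit sizes was raised in \cite{SZ22}. Give a pair of clusters the weight $\lcm(r_i,r_j)$. The main theorem of \cite{SZ22} states that at least $m$ edges are needed, where $m$ is the least weight of a spanning tree, and that $M$ edges suffice, where $M$ is the least weight of a spanning path plus $\min_i r_i$. The extended version \cite{SZ22b} has the same two bounds, and shows by example that its construction can fail if the path is replaced by a tree.

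In this work we identify two obstructions that $m$ does not detect. First, isomorphic trees hanging from one vertex can be exchanged, which merges clusters. Accounting for this gives a lower bound $\lambda\ge m$ that is within a factor $3/2$ of the optimum for all sizes. Second, a large graph with few edge orbits may be unable to be connected. For fixed proportions and almost every population size, we show that this is decided by the powers of two in the cluster sizes, and that there is no further obstruction. This gives the exact optimum.

Two ingredients adapt earlier ideas. Conder, Verret and Young \cite{CVY}, in a line of work that includes Dornhoff's \cite{Dornhoff}, proved that the orders of the finite quotients of a finitely generated group have positive density only if it has an infinite cyclic or dihedral quotient. We follow their method of isolating one suitable prime. Our vertex stabilizers need not have bounded order, so we replace their Sylow argument by an estimate for simple groups. Our optimal graphs are built from covers, a standard source of prescribed symmetry \cite{MNS,PS,Covers}. The difficulty here is that the number of sheets is prescribed too.

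Section \ref{sec.back} recalls the network model and prepares the tools from graph theory and group theory. Section \ref{sec.main} contains the main theorem, its proof, and its consequences. Section \ref{sec.conc} concludes.

\paragraph*{Notations}
A \emph{graph} is finite and directed, without loops or repeated edges. Two opposite edges are allowed, as in the construction of \cite{SZ22} for a cluster of size two. A \emph{multigraph} may have loops and repeated edges. Automorphisms preserve directions. Degrees, walks, cycles, bridges and connectivity ignore directions unless stated otherwise. In particular, a loop is a cycle, and so are two edges joining the same two vertices. The \emph{$2$-core} of a connected graph with a cycle is what remains after repeatedly deleting vertices of degree one. A directed graph that is a tree has a vertex fixed by all automorphisms, namely any vertex of its center.

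We write $r_{\min}=\min_i r_i$, $gr=(gr_1,\ldots,gr_k)$ and $\Z_d=\Z/d\Z$. The exponent of a prime $p$ in $x$ is $\nu_p(x)$. A statement holds for \emph{almost all} $g$ if it holds on a set of positive integers of natural density one.

\section{Symmetries in Networks and Their Covers}\label{sec.back}

\subsection{Diffusively Coupled Networks}
A homogeneous diffusively coupled network has a copy of one agent at each vertex of a graph $\G$, and a copy of one controller on each edge. A controller reads the difference of the outputs at its ends, and acts on these two agents with opposite signs. Suppose that agents and controllers are maximal equilibrium-independent passive, with one of the two output-strictly so. Then the network converges \cite{BZA}, and its steady-state output is constant on each orbit of $\Aut(\G)$ \cite{SZ19}. This motivates prescribing the orbit sizes. The dynamics play no role in our proofs.

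\subsection{Graph Covers and Their Automorphisms}
Let $B$ be a connected multigraph with a cycle. A \emph{circulation} is a real function on the edges with zero net flow at every vertex. The integer circulations form the group $H=H_1(B;\Z)$, of rank $b=|E(B)|-|V(B)|+1$. A closed walk defines an element of $H$, its \emph{homology class}, by counting traversals with sign. An edge is a bridge if and only if all circulations vanish on it.

We use the following standard facts \cite{MNS,PS}. A subgroup $\Lambda\le H$ of finite index defines a connected regular cover $\pi:B_\Lambda\to B$ with deck group $D\cong H/\Lambda$. A closed walk lifts to closed walks if and only if its homology class is in $\Lambda$. An automorphism $\beta$ of $B$ lifts if and only if $\beta\Lambda=\Lambda$. An automorphism of $B_\Lambda$ is a lift if and only if it normalizes $D$.

Fix closed walks $\gamma_1,\ldots,\gamma_b$ that freely generate $\pi_1(B)$, and let $R$ be four times their largest length. Call $\Lambda$ \emph{long} if no closed walk of length at most $R$ has its homology class in $\Lambda\setminus\{0\}$. In that case $B_\Lambda$ has no cycle of length one or two, since such a cycle projects to a walk with nonzero homology class.

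The next proposition is a finite version of an argument known for maximal abelian covers. It rests on harmonic realizations \cite{Kotani}; see \cite{CCS,Covers} for closely related arguments, and \cite{BN} for the action of automorphisms on circulations. We prove the form that we need.

\begin{prop}\label{prop.descend}
If $B$ has minimum degree at least two, $b\ge2$, and $\Lambda$ is long, then every automorphism of $B_\Lambda$ is a lift.
\end{prop}

\begin{proof}
Let $W$ be the space of circulations on $B_\Lambda$ whose signed sum along every closed walk of length at most $R$ is zero. It is invariant under $\Aut(B_\Lambda)$. As $\Lambda$ is long, it contains the pullbacks of the circulations on $B$.

Conversely, let $f\in W$. Summing $f$ along closed walks gives a homomorphism from $\pi_1(B_\Lambda)\le\pi_1(B)$ to $\mathbb{R}$. A conjugate of a commutator $[\gamma_i,\gamma_j]$ lifts to a walk, a closed walk of length at most $R$, and the first walk reversed. So the homomorphism kills the commutator subgroup of $\pi_1(B)$ and factors through $\Lambda$. It extends to $H$, where it is the inner product with a circulation $f'$ on $B$. The circulation $f-f'\circ\pi$ sums to zero along every closed walk, so it is orthogonal to itself and vanishes. Thus $W$ is the space of pullbacks, that is, of $D$-invariant circulations, and $\dim W=b$.

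Let $K$ be the kernel of the action of $\Aut(B_\Lambda)$ on $W$. It is normal and contains $D$, so it suffices to prove $K=D$. For every $\kappa\in K$ and every edge $a$,
\begin{equation}\label{eq.equal}
f'(\pi a)=f'(\pi\kappa a)\quad\text{for all circulations $f'$ on $B$.}
\end{equation}

Suppose that some $\kappa\in K\setminus\{1\}$ fixes a vertex. By connectivity it fixes a vertex $v$ and moves an edge $a$ at $v$. The edges $\pi a$ and $\pi\kappa a$ are distinct, and both leave $\pi v$ or both enter it. A cycle cannot have the same nonzero coefficient on two such edges, so by \eqref{eq.equal} both are bridges. Starting from $v$ along $a$, walk without backtracking until the first edge $z$ for which $\pi z$ is not a bridge. This is possible because all degrees are at least two and the bridges form a forest. By \eqref{eq.equal}, the image of this walk under $\kappa$ also projects to bridges until its last edge. The two projections leave $\pi v$ by different bridges, so $\pi a$ separates $\pi z$ from $\pi\kappa z$. A cycle through $\pi z$ now contradicts \eqref{eq.equal}.

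Hence $K$ acts freely. The circulations on $B_\Lambda/K$ correspond to the $K$-invariant circulations on $B_\Lambda$, which form $W$. So $B_\Lambda/K$ also has cycle rank $b$. Counting edges minus vertices gives $b-1=|K:D|(b-1)$, and $K=D$.
\end{proof}

\subsection{Groups of Typical Order}
We need an elementary fact about density.
\begin{itemize}
\item[(F)] If a set of primes has a divergent sum of reciprocals and $t$ is fixed, then almost all $g$ satisfy $\nu_\ell(g)=1$ for at least $t$ primes $\ell$ of the set.
\end{itemize}
To see this, split the set into $t$ parts with divergent sums. On each part $\prod(1-\ell^{-1}+\ell^{-2})=0$, and the Chinese remainder theorem gives the claim. By Dirichlet's theorem, (F) applies to the primes above any bound in any reduced residue class.

Fix an integer $\Delta\ge2$. Let $x^\sharp$ be the largest divisor of $x$ with no prime factor at most $\Delta$.

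\begin{prop}\label{prop.group}
For almost all $g$ there is a prime $\ell\equiv-1\pmod{4\cdot\Delta!}$ with the following property. Every finite group $\Gamma$ with $|\Gamma|^\sharp=g^\sharp$ has a quotient $\bar\Gamma$ of order divisible by $\ell$, in which every subgroup of order prime to $\ell$ has order dividing $\ell-1$.
\end{prop}

\begin{proof}
We first show that
\begin{equation}\label{eq.simple}
\sum_X 1/|X|^\sharp<\infty,
\end{equation}
where $X$ runs over the nonabelian finite simple groups. By their classification, we need only consider alternating groups and groups of Lie type. The alternating group of degree $d$ has $|X|^\sharp\ge d!/(\Delta!)^d$, which gives a convergent sum.

Let $X$ be of Lie type, with untwisted rank $d$ and field parameter $q=p^f$. There are boundedly many groups for each pair $(d,q)$. The order formulas \cite{Atlas} show that $q^d$ divides $|X|$, and that $z|X|$ is divisible by $q^u-1$ or $q^u+1$ for some positive integers $z\le d+1$ and $u\ge d$.

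The groups with $p>\Delta$ and $d\ge2$ contribute $O(\sum_{q,d\ge2}q^{-d})$, which is finite. If $p>\Delta$ and $d=1$, then $X=\mathrm{PSL}_2(q)$. Write $q-1=xy$ with $y=(q-1)^\sharp$. Then $|X|^\sharp\ge qy\ge xy^2$, and $\sum 1/(xy^2)$ converges because $x$ has only prime factors at most $\Delta$.

Finally let $p\le\Delta$, and put $h=fu\ge fd$. Lifting the exponent gives $\nu_{p'}(p^{2h}-1)\le\nu_{p'}(h)+O_\Delta(1)$ for each prime $p'\le\Delta$. Hence, with positive constants depending only on $\Delta$,
\[
|X|^\sharp\ge c\,\frac{2^h-1}{h(h+1)}\ge c'\,2^{fd/2}.
\]
Summing the reciprocals over $p$, $f$ and $d$ proves \eqref{eq.simple}.

Given $\varepsilon>0$, choose a finite family $\mathcal F$ of simple groups outside which the sum \eqref{eq.simple} is less than $\varepsilon$. The integers $g$ divisible by $|X|^\sharp$ for some $X\notin\mathcal F$ have upper density at most $\varepsilon$. Discard them. By (F), after discarding a further set of density zero, there is a prime $\ell\equiv-1\pmod{4\cdot\Delta!}$ with $\nu_\ell(g)=1$ that exceeds all orders in $\mathcal F$. As $\varepsilon$ is arbitrary, it suffices to show that this $\ell$ works.

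If $|\Gamma|^\sharp=g^\sharp$, then $\nu_\ell(|\Gamma|)=1$ and all nonabelian composition factors of $\Gamma$ are in $\mathcal F$. Let $\bar\Gamma$ be the quotient by the largest normal subgroup of order prime to $\ell$. A minimal normal subgroup $P$ of $\bar\Gamma$ is a power of a simple group and has order divisible by $\ell$, so $P\cong\Z_\ell$. By the Schur--Zassenhaus theorem its centralizer is $P\times P'$ with $\ell\nmid|P'|$. The factor $P'$ is characteristic in the centralizer, hence normal in $\bar\Gamma$, hence trivial. So every subgroup of order prime to $\ell$ embeds in $\Aut(P)$, which has order $\ell-1$.
\end{proof}

\section{Sparsest Cluster Assignment in MAS}\label{sec.main}

Following \cite{SZ22}, a graph has \emph{type} OS$(r)$ if it is weakly connected and the vertex orbits of its automorphism group have sizes $r_1,\ldots,r_k$.

\begin{prob}
Find the least number $\OPT(r)$ of edges in a graph of type OS$(r)$.
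\end{prob}

We call $1,\ldots,k$ \emph{classes}, and $r_i$ the \emph{size} of class $i$. An edge $e=\{i,j\}$ between classes has \emph{weight} $w_e=\lcm(r_i,r_j)$, and a loop at $i$ has weight $r_i$. The total weight of a tree $\T$ on the classes is $w(\T)$. The known bounds are as follows.

\begin{thm}[\cite{SZ22,SZ22b}]\label{thm.old}
Let $m(r)$ be the minimum of $w(\T)$ over trees on the classes, and $M(r)$ the minimum of $w(\T)+r_{\min}$ over paths on the classes. Then $m(r)\le\OPT(r)\le M(r)$.
\end{thm}

We replace both families of trees by a single one.

\begin{defn}
A \emph{design} for $r$ consists of a tree $\T$ on the classes, a nonempty subtree $C$ called the \emph{core}, a set $S\subseteq C$ of \emph{looped} classes, and a direction for each edge outside $C$, subject to three conditions.

The \emph{parent} of $i\notin C$ is its neighbor on the path to $C$. The \emph{label} of $i\notin C$ is defined recursively. It records whether the parent edge points to or from $i$, together with the multiset of pairs $(\text{label of }j,\ r_j/r_i)$ over the children $j$ of $i$. The conditions are:
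\begin{itemize}
\item[(D1)] If $i\notin C$ has parent $p$, then $r_p\mid r_i$.
\item[(D2)] Distinct classes outside $C$ with the same parent have distinct labels.
\item[(D3)] If $i\in C\setminus S$ has exactly one neighbor $p$ in $C$, then $r_p\nmid r_i$. If it has none, then $r_i=1$, and the design is called \emph{trivial}.
\end{itemize}
The \emph{cost} of the design is $w(\T)+\sum_{i\in S}r_i$.
\end{defn}

\begin{defn}
A \emph{peak} of $\T$ is a class $l$ on the path between two classes $i,j$ such that $\nu_2(r_l)>\max\{\nu_2(r_i),\nu_2(r_j)\}$. A design is \emph{flexible} if $S\ne\emptyset$ or $\T$ has a peak. We set
\begin{align*}
\lambda(r)&=\text{the least cost of a design for $r$},\\
\mu(r)&=\text{the least cost of a flexible design for $r$}.
\end{align*}
\end{defn}

Designs exist, since we may put all classes in $C$ and $S$. By (D1) the core contains a class of size $r_{\min}$, and adding it to $S$ makes a design flexible. Therefore
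\[
m(r)\le\lambda(r)\le\mu(r)\le\lambda(r)+r_{\min}.
\]
The nontrivial designs for $r$ and for $gr$ are the same, with costs in the ratio $1:g$. A trivial design has no peak, by (D1). Hence $\mu(gr)=g\mu(r)$.

\begin{thm}\label{thm.main}
Let $r_1,\ldots,r_k$ be any positive integers.
\begin{itemize}
\item[i)] $\OPT(r)\ge\lambda(r)$.
\item[ii)] $\OPT(r)\le\frac32\lambda(r)$. No smaller constant is valid for all $r$.
\item[iii)] For almost all $g$,
\[
\OPT(gr)=g\,\mu(r).
\]
\item[iv)] If $\gcd(r_1,\ldots,r_k)=1$, then $\OPT(gr)=\lambda(gr)$ for infinitely many $g$.
\end{itemize}
The optimal graphs in iii) and iv) can be chosen without opposite edges.
\end{thm}

The proof occupies the next four subsections.

\subsection{From Graphs to Designs}

Assume (D1), and let $\G_0$ be a connected graph whose vertices are partitioned into sets $V_i$ of size $r_i$, for $i\in C$. Its \emph{completion} is built outward from the core. For each $i\notin C$ with parent $p$, give every vertex of $V_p$ its own $r_i/r_p$ new neighbors, joined in the prescribed direction. These new vertices form $V_i$, and they use $r_i=\lcm(r_p,r_i)$ edges.

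\begin{lem}\label{lem.hang}
If (D2) fails, an automorphism of the completion maps a vertex of some $V_i$ into another $V_j$. If (D2) holds and the sets $V_i$, $i\in C$, are the orbits of $\Aut(\G_0)$, then $V_1,\ldots,V_k$ are the orbits of the automorphisms of the completion that preserve $\G_0$.
\end{lem}

\begin{proof}
The \emph{branch} of a new vertex consists of that vertex, its descendants and its parent edge. Equal labels give isomorphic rooted branches, and two isomorphic branches at the same parent can be exchanged. This proves the first claim.

Under (D2), isomorphic branches have equal labels. Indeed, by induction on height, the child classes of $i$ give pairwise nonisomorphic branches, so their labels and multiplicities $r_j/r_i$ can be read from a branch of class $i$. Working outward from the core, each $V_i$ is therefore invariant. It is a single orbit, because every automorphism of $\G_0$ extends to the completion and branches of one class at one parent can be permuted freely.
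\end{proof}

The next lemma proves part i).

\begin{lem}\label{lem.design}
Let $\G$ have type OS$(r)$, with orbits $V_1,\ldots,V_k$. There is a design for $r$ of cost at most $|E(\G)|$ with one of the following properties: either $S\neq\emptyset$, or the edge orbits of $\G$ correspond bijectively to the edges $\{i,j\}$ of $\T$, each consisting of $\lcm(r_i,r_j)$ edges between $V_i$ and $V_j$.
\end{lem}

\begin{proof}
If $\G$ is a tree, let $\G_0$ be a vertex fixed by $\Aut(\G)$. Otherwise let $\G_0$ be the $2$-core. Let $C$ be the set of classes whose orbits lie in $\G_0$. Sending a vertex outside $\G_0$ to its neighbor toward $\G_0$ commutes with automorphisms. So it maps each outside orbit $V_i$ onto an orbit $V_p$, with fibers of equal size and a constant edge direction. Thus (D1) holds and $\G$ is a completion of $\G_0$. Lemma \ref{lem.hang} gives (D2). If $\G$ is a tree, we have a trivial design and are done.

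Otherwise we define an undirected multigraph $Q$ on $C$. An edge orbit of $\G_0$ from $V_i$ to $V_j$, possibly with $i=j$, has size divisible by $r_i$ and $r_j$. If its size is $t\cdot\lcm(r_i,r_j)$, put $t$ edges between $i$ and $j$. Then $Q$ is connected and has weight $|E(\G_0)|$. Let $\deg i$ be the sum of $w_e/r_i$ over all edge ends at $i$. This is the degree in $\G_0$ of the vertices of $V_i$, so it is at least two.

Suppose that $Q$ has a cycle, other than a loop, through a class $i$ with $\deg i\ge3$. Delete the lighter of the two cycle edges at $i$, say $\{i,h\}$, and add a loop at $h$. The weight does not increase, $Q$ stays connected, and $\deg h\ge2$. Also $\deg i\ge2$: either it fell by one, or the remaining cycle edge contributes at least two. Repeat this step while possible. It lowers the number of nonloop edges, so the process stops.

If the result is a tree with loops, take this tree as the core and its looped classes as $S$. The degree condition gives (D3). Moreover, $S=\emptyset$ only if $Q$ was a loopless tree from the start, which is the second alternative of the lemma.

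Otherwise there is a nonloop cycle whose classes all have degree two. Then $Q$ is this cycle, its $t$ classes have a common size $s$, and its weight is $ts$. The \emph{height} of a class is the length of its longest chain of descendants outside the core. Order the cycle classes as $i_1,\ldots,i_t$ by nonincreasing height. Make each $i_a$, $a<t$, a child of $i_{a+1}$ with any direction, and take $C=S=\{i_t\}$. The cost is unchanged. Each new child has greater height than all its siblings, and labels determine heights, so (D2) still holds.
\end{proof}

\subsection{A Construction for All Sizes}

\begin{proof}[Proof of part ii)]
Start from a design of cost $\lambda(r)$. We charge each added edge to an edge of $\T$, which never pays more than half its weight. A \emph{singleton} is a class of size one.

\emph{Step 1: pieces.} If there are no singletons, root $\T$ at a leaf of $C$, or at its only class, and regard $\T$ as one piece. Otherwise root $\T$ at a singleton in $C$, remove all singletons from $S$, and cut the parent edge of every other singleton. If such a parent $h$ is not a singleton, then $h\in C$ by (D1), and we add $h$ to $S$. Each resulting piece has its root as its only singleton. Its core consists of its root and its classes from $C$.

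For each cut we reserve one edge, to join the pieces later. A cut edge of weight $w$ is thus replaced at cost $1$ if $w=1$, and at cost at most $w+1\le\frac32w$ otherwise.

\emph{Step 2: loops.} In each piece, let every class with core children choose one of them as its \emph{heir}. Add to $S$ every nonroot core class that is not an heir, and add the root if it is not a singleton. Charge a newly added class $i$ to its parent edge and to the edge to its heir, in proportion to their weights.

If both edges exist, they weigh at least $2r_i$ together. Otherwise $i$ was an unlooped leaf of the original core, and its one edge weighs at least $2r_i$ by (D3). No edge is charged twice, since an edge to an heir is charged only by its upper end, and any other edge only by its lower end.

Now every class has at most one unlooped core child. While two looped siblings have equal size, make one a child of the other. This does not increase the cost, and it stops because depths increase.

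\emph{Step 3: the graph of a piece.} Let $V_i=\Z_{r_i}$ for each core class. As in \cite{SZ22}, for a core child $i$ of $p$ add the $\lcm(r_p,r_i)$ edges from $x\bmod r_p$ to $x\bmod r_i$, where $x\in\Z$. For $i\in S$ add the directed cycle $x\to x+1$ on $V_i$. Call this graph $\G_0$.

The root class induces a connected graph, and every vertex is reachable from it. So $\G_0$ is connected. Unless it is a single vertex, its minimum degree is at least two. Indeed, a singleton root has a larger child, and any other unlooped class has two core edges or satisfies (D3).

The automorphism $x\mapsto x+1$ is transitive on each $V_i$. The root class is the only strong component with no incoming edge, so it is invariant. If $V_p$ is invariant, so is the set of its out-neighbors outside $V_p$. Among these, a vertex of a looped class $i$ lies in a strong component of size $r_i\ge2$, and these sizes are distinct. Vertices of the unlooped child lie in strong components of size one. By induction, the $V_i$ are the orbits of $\Aut(\G_0)$.

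Take the completion of $\G_0$. If there are no singletons, $\G_0$ is its $2$-core, and Lemma \ref{lem.hang} finishes the construction.

\emph{Step 4: joining the pieces.} Suppose that there are singletons. By Lemma \ref{lem.hang}, the automorphisms of a piece that fix its root have the required orbits. So it suffices to join the roots in such a way that every automorphism fixes each of them.

If there is one piece, its root is the only source of the $2$-core, or the piece is a tree. In the latter case some vertex is fixed by all automorphisms, and only the root can be.

If there are several pieces, all with the same number $n_0$ of vertices, join the roots by a directed path. Its edges are the only bridges with at least $n_0$ vertices on each side. So the path is invariant, and hence fixed pointwise.

Otherwise join the roots by a directed cycle, in nondecreasing order of the numbers of vertices of the pieces. This cycle is the only strong component of the $2$-core with no incoming edge. An automorphism rotates it, and a nonconstant sorted sequence has no nontrivial rotational symmetry. The cycle needs one edge more than we reserved. Some piece has more than one vertex, and its root has an uncharged edge of weight at least two, leading to its heir or to a child outside the core. That edge pays. This proves $\OPT(r)\le\frac32\lambda(r)$.

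\emph{Sharpness.} Fix $t\ge3$, take $P>6t$ large, and choose distinct primes $p_1,\ldots,p_t\in[P,2P]$ with sum $\sigma$. Let $r=(2,p_1,\ldots,p_t)$. The star centered at the class of size two, with $C=\T$ and $S=\emptyset$, shows that $\lambda(r)\le2\sigma$. So $\OPT(r)\le3\sigma<P^2$, and an optimal graph has no edge between two different orbits of odd size.

Hence the orbit of size $p_i$ is joined completely to the orbit of size two. It meets at least $3p_i$ edges, unless it meets only these $2p_i$ edges, all in one direction. Two such exceptional orbits with the same direction would merge, so there are at most two. Thus $\OPT(r)\ge3\sigma-4P$, and $\OPT(r)/\lambda(r)\ge\frac32-\frac2t$.
\end{proof}

\subsection{Realizing a Design Without Extra Edges}

\begin{lem}\label{lem.cover}
Let $\gcd(r_1,\ldots,r_k)=1$ and $N=\lcm(r_1,\ldots,r_k)$, and fix a nontrivial design of cost $c_0$. There are integers $t\ge1$ and $L$ with the following property. Call a prime $\ell$ \emph{good} if $\ell>L$ and $\ell\equiv1\pmod N$. Suppose that $g$ has at least $t$ distinct good prime factors, and that the design is flexible or all prime factors of $g$ are good. Then some graph of type OS$(gr)$ without opposite edges has at most $gc_0$ edges.
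\end{lem}

\begin{proof}
\emph{Step 1: preparing the design.} For $u\ge1$ put
\[
\delta_u=|\{e\in\T:2^u\mid w_e\}|-|\{i:2^u\mid r_i\}|.
\]
The classes with $2^u\nmid r_i$ induce a nonempty subforest of $\T$ with $\delta_u+1$ components. So $\T$ has a peak if and only if some $\delta_u$ is positive. By (D1), $\delta_u$ can be computed within the core.

Root $C$ at a leaf, or at its only class. While two core children $i,j$ of a class $p$ have equal size, make $j$ a child of $i$, and add $j$ to $S$ if $r_p\nmid r_j$. The cost does not increase, and the process stops because depths increase. Since $p$ is not the root, no new core leaf appears, and (D3) is preserved. If $S$ stays empty, the edge weights do not change, so flexibility is preserved too. We may therefore assume that core siblings have distinct sizes.

\emph{Step 2: the base.} For $d\mid N$ let $A_d=\prod_p(\Z_p)^{\nu_p(d)}$, a group of order $d$. For $d\mid d'$, project $A_{d'}$ onto $A_d$ by keeping the first coordinates for each prime.

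Define a multigraph $B$ with vertex classes $B_i=\{i\}\times A_{r_i}$, $i\in C$. For each core edge $e$ between a parent $p$ and a child $i$, and each $x\in A_{w_e}$, add an edge $(e,x)$ from the projection of $x$ in $B_p$ to its projection in $B_i$. For each $i\in S$, treat a loop $e$ at $i$ in the same way, which puts one loop at every vertex of $B_i$. For fixed $e$, the edges $(e,x)$ form an \emph{edge class}.

By (D3), $B$ has minimum degree at least two. The group $A=A_N$ acts on $B$ by translation, transitively on each vertex class and edge class. The vertices $(i,0)$ lie in one component. Its stabilizer in $A$ has index dividing every $r_i$ with $i\in C$, and these have no common factor by (D1). So $B$ is connected. Define $H$, $b$, $\gamma_1,\ldots,\gamma_b$ and $R$ as in Section \ref{sec.back}.

\emph{Step 3: the cover.} Let $\zeta$ be a primitive $N$-th root of unity. For each edge class $e$ and character $\chi$ of $A_{w_e}$, define
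\[
\phi_{e,\chi}:H\to\Z[\zeta],\qquad \phi_{e,\chi}(c)=\sum_{x\in A_{w_e}}c(e,x)\chi(x).
\]
Let $\Phi$ be the set of these maps that are not identically zero, and let $t=|\Phi|$. A translation multiplies each map by a power of $\zeta$. By Fourier inversion,
\begin{equation}\label{eq.fourier}
c\text{ vanishes on class }e\iff\phi_{e,\chi}(c)=0\text{ for all }\chi.
\end{equation}
In particular $t\ge1$. Consider the finitely many numbers
\begin{equation}\label{eq.list}
\phi(c),\qquad\phi(c)\phi(\beta c')-\phi(c')\phi(\beta c),
\end{equation}
where $\phi\in\Phi$, $\beta\in\Aut(B)$, and $c,c'$ are homology classes of closed walks of length at most $R$. Let $L$ bound the absolute values of their norms. If $q$ is a power of a good prime, Hensel's lemma gives a ring homomorphism $\Z[\zeta]\to\Z_q$. It sends every nonzero number in \eqref{eq.list} to a unit, because such a number divides its norm.

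Write $g=g'\prod q$, where the $q$ are powers of distinct good primes and $g'$ has no good prime factor. Assign a map in $\Phi$ to each $q$, using every map at least once. Each map is nonzero on some $\gamma_i$, so its reduction $H\to\Z_q$ is onto. Its kernel is $A$-invariant.

If $g'>1$, the design is flexible, and we claim that there is a surjection $\theta:H\to\Z$ which every translation preserves up to sign. If $S\ne\emptyset$, let $\theta$ sum the coefficients of the loops. Otherwise take $u$ with $\delta_u>0$, and let $\chi(x)=(-1)^{x_u}$, where $x_u$ is the $u$-th coordinate of the $2$-part of $x\in A$. This character occurs once in $\Q[A_d]$ if $2^u\mid d$, and not at all otherwise. By the exact sequence of $A$-modules
\[
0\to H\otimes\Q\to\Q^{E(B)}\to\Q^{V(B)}\to\Q\to0,
\]
it occurs $\delta_u$ times in $H\otimes\Q$. An equivariant projection onto one copy, suitably scaled, gives $\theta$. Reduce $\theta$ modulo $g'$.

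The moduli are coprime, so these maps combine to a surjection $H\to\Z_g$. Its kernel $\Lambda$ is $A$-invariant. It is also long. Indeed, if a closed walk of length at most $R$ has homology class $c\ne0$, then some $\phi(c)$ is nonzero by \eqref{eq.fourier}, and it stays nonzero modulo the corresponding $q$.

Let $\G_0=B_\Lambda$ and $V_i=\pi^{-1}(B_i)$. Then $\G_0$ is a connected graph without opposite edges, and $|V_i|=gr_i$. The lifts of $A$, which include the deck group, act transitively on each $V_i$.

\emph{Step 4: no two classes merge.} The edges of $\G_0$ on directed cycles are exactly the lifts of loops. The root class consists of the vertices with no other incoming edge, so it is invariant. Suppose that $V_p$ is invariant. Then so is the union of its child classes, and we may assume that $p$ has at least two core children. As $p$ also has a parent, $B$ has a vertex of degree at least three, so $b\ge2$. By Proposition \ref{prop.descend}, any automorphism of $\G_0$ lifts some $\beta\in\Aut(B)$ with $\beta\Lambda=\Lambda$ and $\beta B_p=B_p$.

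The map $\beta$ preserves $\Lambda+qH$, which is the kernel of $H\to\Z_q$. If $\phi$ is assigned to $q$, then $\phi\circ\beta$ is therefore a unit multiple of $\phi$ modulo $q$. So the determinants in \eqref{eq.list} for this $\phi$ and $\beta$ vanish modulo $q$, and by the choice of $L$ they vanish in $\Z[\zeta]$. Taking $c,c'$ among the $\gamma_i$ shows that $\phi$ and $\phi\circ\beta$ are proportional, and thus have the same kernel. By \eqref{eq.fourier}, every cycle of $B$ uses the same edge classes as its image under $\beta$.

Suppose that $v\in B_i$ and $\beta v\in B_j$, for distinct children $i,j$ of $p$. Let $F_i$ consist of the edges of $B$ that meet class $i$ or a class descending from it. This is a union of edge classes.

If $F_i$ contains a cycle, a translation moves that cycle onto a vertex reachable from $v$ by a directed path. Its image under $\beta$ is still in $F_i$, and contains a vertex reachable from $\beta v$. But no edge of $F_i$ meets class $j$ or its descendants. So $F_i$ is a forest.

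A leaf of this forest must lie in $B_p$, since all its other vertices have their full degree from $B$. Hence $\lcm(r_p,r_i)=r_p$, and $v$ has exactly $r_p/r_i$ edges from $B_p$. The same argument for $\beta^{-1}$ shows that $\beta v$ has exactly $r_p/r_j$. Thus $r_i=r_j$, contrary to Step 1.

By induction, the $V_i$ are the orbits of $\Aut(\G_0)$. The completion for the sizes $gr$ has $\G_0$ as its $2$-core, so it has type OS$(gr)$ by Lemma \ref{lem.hang}. It has at most $gc_0$ edges.
\end{proof}

\subsection{The Exact Minimum}

\begin{proof}[Proof of parts iii) and iv)]
For iv), apply Lemma \ref{lem.cover} to a cheapest nontrivial design, with $g$ any product of $t$ distinct good primes. As $g\ge2$, we have $\lambda(gr)=gc_0$. Part i) gives equality.

For iii) we may assume $\gcd(r_1,\ldots,r_k)=1$. Indeed, $\mu$ scales linearly, and a set of density zero has relative density zero among the multiples of a fixed integer. Lemma \ref{lem.cover} and (F) give $\OPT(gr)\le g\mu(r)$ for almost all $g$.

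For the reverse inequality put $\Delta=1+\sum_i r_i$, and let $g$ and $\ell$ be as in Proposition \ref{prop.group}. Let $\G$ have type OS$(gr)$, and take the design from Lemma \ref{lem.design}. It suffices to show that this design is flexible. Suppose instead that $S=\emptyset$ and $\T$ has no peak.

The edge orbits of $\Gamma=\Aut(\G)$ then correspond to the edges of $\T$. For $\{i,j\}\in\T$, a vertex of $V_i$ has $\lcm(r_i,r_j)/r_i\le r_j$ neighbors in $V_j$, and its stabilizer is transitive on them. In particular, all degrees are at most $\Delta$. An automorphism of prime order greater than $\Delta$ that fixes a vertex would fix its neighbors, and hence all vertices. So the orders of vertex stabilizers have only prime factors at most $\Delta$, and $|\Gamma|^\sharp=g^\sharp$.

Choose $v_i\in V_i$ so that $v_i,v_j$ are adjacent for every $\{i,j\}\in\T$, and let $\Gamma_i$ be the stabilizer of $v_i$. Let $\Gamma'$ be generated by the $\Gamma_i$. The set $\bigcup_i\Gamma'v_i$ contains all neighbors of its members, so it is the whole vertex set. Thus $\Gamma'$ is transitive on $V_1$ and contains $\Gamma_1$, which gives $\Gamma'=\Gamma$.

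Let $\bar\Gamma_i$ be the image of $\Gamma_i$ in the quotient $\bar\Gamma$ of Proposition \ref{prop.group}. Its order has only prime factors at most $\Delta$, and divides $\ell-1\equiv-2\pmod{4\cdot\Delta!}$. Hence $|\bar\Gamma_i|\le2$.

Root $\T$ at a class $\rho$ minimizing $\nu_2(r_\rho)$. Since there is no peak, $\nu_2(r_i)\ge\nu_2(r_p)$ whenever $i$ is a child of $p$. Therefore
\[
|\Gamma_i:\Gamma_i\cap\Gamma_p|=\lcm(r_i,r_p)/r_i
\]
is odd. So $\Gamma_i\cap\Gamma_p$ maps onto $\bar\Gamma_i$, and $\bar\Gamma_i\le\bar\Gamma_p$. All the $\bar\Gamma_i$ thus lie in $\bar\Gamma_\rho$, and $|\bar\Gamma|\le2$. This contradicts $\ell\mid|\bar\Gamma|$.
\end{proof}

\subsection{Consequences and Examples}

Algorithm \ref{alg} summarizes the construction behind part iii).

\begin{algorithm}[h]
\caption{Building optimal OS-type graphs}
\label{alg}
{\bf Input:} Sizes $r$ with no common factor, and a scale $g$ with enough good prime factors for Lemma \ref{lem.cover}.\\
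{\bf Output:} A graph of type OS$(gr)$ with $g\mu(r)$ edges, which is optimal for almost all $g$.
\begin{algorithmic}[1]
\State Find a cheapest flexible design.
\State Rehang core classes until siblings have distinct sizes.
\State Build the base $B$ and the set $\Phi$.
\State Reduce the maps in $\Phi$ modulo the good prime powers in $g$, and $\theta$ modulo the remaining factor.
\State Let $\Lambda$ be the common kernel of these reductions.
\State {\bf Return} the completion of $B_\Lambda$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Theorem \ref{thm.old} and part iii) give $\mu(r)\le M(r)$. For a particular $r$, the bound $\frac32\lambda(r)$ may exceed $M(r)$, and one then uses the smaller. Both $\lambda$ and $\mu$ can be found by checking $k^{O(k)}$ candidates, however large the clusters are. We do not claim a polynomial-time algorithm in general.
\end{rem}

\begin{rem}
Like Theorem \ref{thm.old}, our result concerns orbits. It guarantees agreement within each orbit under the assumptions of Section \ref{sec.back}. Whether different orbits reach different values is a separate question, which we do not address.
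\end{rem}

The first corollary shows that $\lambda$ is the best lower bound that scales linearly, as $m$ does, when there are no singletons.

\begin{cor}
Suppose that $f(r)\le\OPT(r)$ and $f(gr)=gf(r)$ for all $r$ and $g$. Then $f(r)\le\lambda(r)$ whenever $r_{\min}\ge2$.
\end{cor}

\begin{proof}
Write $r=dr'$, where the entries of $r'$ have no common factor, and take $g\ge2$ from part iv) for $r'$. Neither $r$ nor $gr'$ has a trivial design. So $f(r)=\frac dg f(gr')\le\frac dg\lambda(gr')=\lambda(r)$.
\end{proof}

\begin{cor}\label{cor.anti}
Suppose that $k\ge2$ and $r_i\nmid r_j$ for all $i\ne j$. Let $m_2(r)$ be the least weight of a tree on the classes with a peak, or $\infty$ if there is none. Then, for almost all $g$,
\[
\OPT(gr)=g\min\{m(r)+r_{\min},\ m_2(r)\},
\]
and this minimum is computable in polynomial time. If the $r_i$ also have no common factor, then $\OPT(gr)=g\,m(r)$ for infinitely many $g$.
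\end{cor}

\begin{proof}
Condition (D1) forces $C=\T$, and then (D2) and (D3) always hold. So both formulas follow from Theorem \ref{thm.main}. A tree has a peak if and only if some nonempty set $U=\{i:2^u\nmid r_i\}$ spans at most $|U|-2$ of its edges. There are at most $k$ such sets. For each, a lightest such tree is found by weighted intersection of a graphic matroid and a partition matroid, which takes polynomial time \cite{Schrijver}.
\end{proof}

\begin{exam}
Let $r=(1,2,3,5,7)$, and name the classes by their sizes. Theorem \ref{thm.old} gives $17g\le\OPT(gr)\le27g$. The star centered at $1$ has weight $17$, but (D2) and (D3) force loops at two of its leaves, costing at least $5$ more. Every other tree has weight at least $20$. Now take the path $1,2,3$ as the core, and attach $5$ and $7$ to $1$ with opposite directions. This design costs $20$ and has a peak at $2$. So $\OPT(gr)\ge20g$ for all $g$, with equality for almost all $g$.

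For $r=(3,5,7,11)$, Theorem \ref{thm.old} gives $69g\le\OPT(gr)\le86g$. No tree has a peak. By Corollary \ref{cor.anti}, the optimum is $72g$ for almost all $g$, and $69g$ for infinitely many $g$.
\end{exam}

\begin{exam}
For $r=(2,3)$, the optimum is $8g$ for almost all $g$. If $g\ge2$, a graph of type OS$(2g,3g)$ with $6g$ edges has a single edge orbit, and is the subdivision of a connected cubic arc-transitive graph on $2g$ vertices. Conversely, each such subdivision, directed toward the new vertices, has this type. A formula valid for every $g$ would therefore determine all orders of connected cubic arc-transitive graphs.
\end{exam}

\begin{exam}
Take the primes from the proof of part ii). For $r=(2,p_1,\ldots,p_t)$ we have $M(r)\ge(t-2)P^2$, whereas $\frac32\lambda(r)\le6tP$. So the upper bound improves by an unbounded factor.

For $r=(1,p_1,\ldots,p_t)$ we have $m(r)=\sigma$. A design of cost below $P^2$ uses the star centered at the singleton, with loops at all but at most two leaves. Hence $\lambda(r)\ge2\sigma-4P\ge(2-4/t)\,m(r)$, and the lower bound nearly doubles for large $t$.
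\end{exam}

\section{Conclusions}\label{sec.conc}

We located the least number of edges for prescribed orbit sizes within a factor $3/2$ for all sizes, and found it exactly for fixed proportions at almost every scale. At those scales it is governed by two requirements: sibling hanging trees of different classes must differ, and the design must have a loop or a peak. It remains to describe the exceptional scales, and to decide whether the factor $3/2$ can be reached in polynomial time.

\end{document}
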